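# On the Efficiency of Distributed Kernel Regression with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel regression (DKR) splits $N$ observations among $m$ machines and averages the $m$ local estimators. For a general convex Lipschitz loss, it has been unclear how much accuracy this procedure must lose, and how much can be recovered by debiasing. We determine the minimax generalization error over *all* choices of local estimators. With $n=N/m$, it is of order
$$N^{-\frac1{1+\gamma}}+n^{-\min\{\frac{1+\alpha}{1+\gamma},\,\frac1\gamma\}+o(1)}.$$
Here $\gamma\in(0,1)$ measures the capacity of the kernel, and $\alpha$ is the smoothness of the curvature of the conditional risk. In quantile regression, $\alpha$ is the Hölder exponent of the noise density. The upper bound holds for general kernels and losses and is attained by a new multiscale algorithm. The lower bound holds for Sobolev kernels and covers the absolute, check and support vector losses. The largest number of machines compatible with the full-sample rate is therefore $N^{\min\{\alpha/(1+\alpha),\,1/(1+\gamma)\}+o(1)}$. For a Lipschitz noise density this is $N^{1/2+o(1)}$ in every dimension. If the density is only known to be bounded above and below, no averaging scheme improves on one machine by more than a power of $\log n$.

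## 1 Introduction

When a dataset is too large for one computer, the simplest remedy is to cut it into pieces, fit a model to each piece, and average the fits. The machines never talk to one another, and each sends a single message. Xu, Zhang and Li [19] studied this procedure for kernel regression with a general convex Lipschitz loss and called it distributed kernel regression (DKR). Their error bound depends only on the local sample size $n$, so it shows no benefit from having $m$ machines. They observed that unbiased local estimators would do better, suggested debiasing, and left the efficiency of DKR as an open problem.

For the quadratic loss, much is now known. Averaging retains the full-sample rate for polynomially many machines [10, 20], bias correction has been analysed [6], and the limit on $m$ has been identified for smoothing splines [14]. These analyses use the linearity of the local estimators in the responses.

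Less is known for the nonsmooth losses in [19]. Lian [9] obtained risk bounds for the plain average of kernel quantile regressions. Volgushev, Chao and Cheng [18] studied the plain average of series quantile regressions under a pointwise criterion, for a noise density with a bounded derivative. With $D$ splines, their sufficient condition is $m\ll\min\{\sqrt{N/D},\,N/D^2\}$ up to logarithms, and they also prove necessary conditions for that estimator. Other work uses several rounds of communication [2] or restricts the number of transmitted bits [16, 21]. None of these results says what the *best* local estimator can achieve.

As an illustration, consider median regression on $[0,1]$ with a target that has one square-integrable derivative. The full-sample error is $N^{-2/3}$, and about $D=N^{1/3}$ basis functions are needed. The condition above allows about $N^{1/3}$ machines, while least squares tolerates about $N^{2/3}$. We show that, for a Lipschitz noise density, the true limit is $N^{1/2}$. It rises to $N^{2/3}$ if the density has two bounded derivatives. If the density is merely bounded above and below, averaging is essentially useless, however the local estimators are built.

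In this paper, we determine the exponent of the minimax error of averaging for every number of machines and every degree of smoothness. To our knowledge, both the attainable rate and the impossibility result are new.

The main idea of the upper bound is to smooth the loss differently at each resolution. At a fine resolution the local estimator is noisy, so its bias can be removed only after heavy smoothing. The increment of the estimator at that resolution is small in mean, however, and heavy smoothing does little harm if it is applied to that increment alone.

Several ingredients come from earlier work. Convolution smoothing is standard in quantile regression [4]. The Taylor expansion with independent copies in (4) is that of Koltchinskii and Li [7]. Telescoping over levels is familiar from multilevel Monte Carlo [5] and recursive gradient estimators [12]. Our lower bound combines a change-of-expectation inequality of the kind studied in [3] with moment matching in the spirit of [8]. For quantiles without covariates, a related exponent $1+\alpha$ appears in the estimation of Wasserstein barycenters [11].

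Section 2 gives the setup and the algorithm. Section 3 proves the upper and lower bounds. Section 4 works out examples, and Section 5 concludes.

## 2 Distributed Kernel Regression

### 2.1 Notations

Let $Z=(X,Y)$ have distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$ is compact. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. The loss $\ell(t,y)$ is convex and $L$-Lipschitz in $t$. Let $\psi(t,y)$ be its right derivative in $t$, and put
$$\Psi(x,t)=\mathbb E[\psi(t,Y)\mid X=x].$$
Primes and superscripts $(r)$ on these functions denote derivatives in $t$. Let $f_\rho$ minimize the risk $\mathcal E(f)=\mathbb E[\ell(f(X),Y)-\ell(0,Y)]$. The generalization error of $f$ is
$$\mathcal E(f)-\mathcal E(f_\rho)=\int_{\mathcal X}\int_{f_\rho(x)}^{f(x)}\Psi(x,t)\,dt\,d\rho_X(x).\tag{1}$$

Let $K$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. We write $K_x=K(x,\cdot)$, $L_Kw=\int w(x)K_x\,d\rho_X(x)$ and $(u\otimes u)v=\langle u,v\rangle_Ku$.

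A sample of $N=mn$ independent observations is divided into segments $S_1,\dots,S_m$ of size $n$. Let $T_M$ denote pointwise truncation to $[-M,M]$. An *averaging scheme* is an estimator
$$\bar f=\frac1m\sum_{j=1}^m\hat f_j,\qquad \hat f_j=T_M[A_j(S_j)],\tag{2}$$
where $A_1,\dots,A_m$ are arbitrary measurable rules that return functions on $\mathcal X$. The rules may depend on $m$, $n$ and the model class. The algorithm of [19] is the case in which each $A_j$ minimizes a regularized empirical risk.

### 2.2 The Multiscale DKR Algorithm

The algorithm uses the exponents $\alpha,\gamma$ of Section 3.1 and tuning parameters $\lambda,\tau,\eta,J$, which are specified in Section 3.2. For $0\le k\le J$, put
$$\lambda_0=n^{-\frac1{1+\gamma}},\qquad \lambda_k=\lambda_0(\lambda/\lambda_0)^{k/J},\qquad \sigma_k=(n\lambda_k^\gamma)^{-1/2},\qquad b_k=n^\eta\sigma_k.\tag{3}$$
The regularization decreases from the single-machine value $\lambda_0$ to $\lambda_J=\lambda$. The number $\sigma_k$ is the pointwise noise level at stage $k$, and the bandwidth $b_k$ is slightly larger. Note that $\sigma_0=\sqrt{\lambda_0}$.

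Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$, with $\int\chi=1$ and $\int u^r\chi(u)\,du=0$ for all integers $1\le r<\alpha$. Define
$$\psi_b(t,y)=\int\psi(t-bu,y)\chi(u)\,du,\qquad \Psi_b(x,t)=\mathbb E[\psi_b(t,Y)\mid X=x].$$
For a tuple of functions $\mathbf G=(G^0,\dots,G^J)$ and $z=(x,y)$, let
$$Q_b[\mathbf G](z)=\sum_{r=0}^J\frac{\psi_b^{(r)}(G^0(x),y)}{r!}\prod_{l=1}^r\big(G^l(x)-G^0(x)\big).\tag{4}$$
If the $G^l$ are independent with mean $g$ and their noise is well below $b$, then (4) is nearly unbiased for $\psi_b(g(x),y)$.

---

**Algorithm 1 (Multiscale DKR).** Each machine cuts its segment into $2+(J+2)^{J-1}$ blocks of equal size $n'$, discards the remainder, and performs Steps 1–3.

1. On the first block, compute the pilot
$$g_0=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{n'}\sum_z\ell(f(x),y)+\lambda_0\|f\|_K^2\Big\}.$$

2. On the second block, compute
$$\hat H=\frac1{n'}\sum_z\hat a(z)\,K_x\otimes K_x,\qquad \hat a(z)=\frac{\psi(g_0(x)+\tau,y)-\psi(g_0(x)-\tau,y)}{2\tau}\ge0.$$

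3. Produce one copy of $G_J$ by the following recursion. Every copy of $G_0$ equals $g_0$. To produce a copy of $G_{k+1}$, first produce, for each $i\le k$, a tuple $\mathbf G_i=(G_i^0,\dots,G_i^J)$ of copies of $G_i$, always from unused blocks. Put
$$U_k(z)=\psi(g_0(x),y)+\sum_{i=1}^k\big\{Q_{b_i}[\mathbf G_i](z)-Q_{b_i}[\mathbf G_{i-1}](z)\big\}.\tag{5}$$
Then take one more unused block $D$ and set
$$G_{k+1}=(\hat H+\lambda_{k+1})^{-1}\Big(\hat HG_k^0-\frac1{n'}\sum_{z\in D}U_k(z)K_x\Big).\tag{6}$$

4. Output the average $\bar f$ of the $m$ functions $T_M[G_J]$.

---

A copy of $G_k$ uses $(J+2)^{k-1}$ blocks for $k\ge1$. The integer $J$ will not depend on $n$, so $n'\asymp n$. Apart from the pilot, each machine solves a bounded number of linear systems of size at most $n$.

Update (6) is a regularized Newton step, and (5) estimates the score at the *mean* of $G_k$. The leading term of (5) is not smoothed, and each increment has its own bandwidth.

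## 3 Efficiency of DKR

### 3.1 Preliminaries and Assumptions

Fix $\alpha\ge0$, $0<\gamma<1$ and $B\ge1$, and let $r_0=1/B$. We denote by $\mathcal P$ the class of distributions that satisfy the following conditions.

- **B1.** $\|f_\rho\|_K\le B$, $\|f_\rho\|_\infty\le M/2$, and $\Psi(x,f_\rho(x))=0$ for all $x$.
- **B2.** $\|u\|_\infty\le B\|u\|_K^\gamma\|u\|_\rho^{1-\gamma}$ for all $u\in\mathcal H_K$.
- **B3.** For every $x$, the function $\Psi(x,\cdot)$ is continuously differentiable on $\{t:|t-f_\rho(x)|\le r_0\}$. On this interval, $\Psi'(x,\cdot)\ge1/B$ and $\|\Psi'(x,\cdot)\|_{C^\alpha}\le B$.

The $C^0$ norm is the supremum norm. For $\alpha>0$, the bound in B3 means that the derivatives of $\Psi'$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $B$, and that the last one is Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$. No regularity in $x$ is required.

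Condition B2 is a standard capacity condition [15]. It holds with $\gamma=d/(2s)$ when $\mathcal H_K$ is the Sobolev space $H^s([0,1]^d)$, $s>d/2$, and the design density is bounded below. It replaces Condition A3 of [19], which as printed asks for a dense subspace of $C(\mathcal X)$ with a totally bounded sup-norm ball, and so can hold only for finite $\mathcal X$. We use no result of [19] in the proofs.

Our object of study and its exponent are
$$\mathcal R(m,n)=\inf_{A_1,\dots,A_m}\ \sup_{\rho\in\mathcal P}\ \mathbb E\big[\mathcal E(\bar f)-\mathcal E(f_\rho)\big],\qquad \zeta=\min\Big\{\frac{1+\alpha}{1+\gamma},\frac1\gamma\Big\}.$$
Positive constants $c,C$ may depend on all fixed parameters, including a moment order $p$. They never depend on $m$, $n$, $\lambda$ or $\rho$. For a real random variable, $|\xi|_p=(\mathbb E|\xi|^p)^{1/p}$.

Since $\Psi(x,\cdot)$ is nondecreasing and bounded by $L$, identity (1) and Conditions B1 and B3 give
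$$c\|f-f_\rho\|_\rho^2\le\mathcal E(f)-\mathcal E(f_\rho)\le C\|f-f_\rho\|_\rho^2\qquad\text{whenever }\|f\|_\infty\le M.\tag{7}$$

For any $\lambda>0$, define
$$\|u\|_\lambda^2=\|u\|_\rho^2+\lambda\|u\|_K^2,\qquad \|v\|_\lambda^*=\sup_{\|u\|_\lambda\le1}\langle u,v\rangle_K=\|(L_K+\lambda)^{-1/2}v\|_K.$$
The first norm increases with $\lambda$, and the second decreases. By B2 and the Cauchy–Schwarz inequality,
$$\|u\|_\infty\le B\lambda^{-\gamma/2}\|u\|_\lambda,\quad \|K_x\|_\lambda^*\le B\lambda^{-\gamma/2},\quad \|L_Kw\|_\lambda^*\le\|w\|_\rho,\quad \|v\|_\lambda^*\le\lambda^{-1/2}\|v\|_K.\tag{8}$$

Differentiating the smoothing kernel shows that, everywhere,
$$|\psi_b^{(r)}|+|\Psi_b^{(r)}|\le Cb^{-r}\qquad(r\ge0).\tag{9}$$
If $b\le r_0/2$ and $|t-f_\rho(x)|\le r_0/2$, one derivative may be placed on $\Psi$ instead. With B3 and the vanishing moments of $\chi$, this gives
$$|\Psi_b^{(r)}(x,t)|\le Cb^{1-r}\quad(r\ge1),\qquad |\Psi_b'(x,t)-\Psi'(x,t)|\le Cb^\alpha.\tag{10}$$

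We also need two known inequalities.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed, and let $\Delta=n^{-1}\sum_i\xi_i-\mathbb E\xi_1$.*

*(a) If the $\xi_i$ are real and $p\ge2$, then*
$$\mathbb E|\Delta|^p\le C_p\big\{n^{-p/2}(\mathbb E\xi_1^2)^{p/2}+n^{1-p}\,\mathbb E|\xi_1|^p\big\}.$$

*(b) Let the $\xi_i$ be positive semidefinite operators on a separable Hilbert space, with $\operatorname{tr}\xi_1\le A$ and $\|\mathbb E\xi_1\|\le B$, where $B\ge1$. If $0<t\le1$ and $nt^2\ge4AB$, then*
$$\mathbb P\{\|\Delta\|>t\}\le8(1+A)\exp\{-nt^2/(3AB)\}.$$

Part (a) is Rosenthal's inequality [13]. Part (b) is Theorem 7.7.1 of [17], applied to $\pm(\xi_i-\mathbb E\xi_i)$. The variance majorant is $nA\,\mathbb E\xi_1$ with its top eigenvalue raised to $nAB$. The bound is dimension free, so it passes to Hilbert spaces through finite-dimensional compressions.

### 3.2 Generalization Analysis

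When all machines use the same rule, independence gives
$$\mathbb E\|\bar f-f_\rho\|_\rho^2=\underbrace{\|\mathbb E\hat f_1-f_\rho\|_\rho^2}_{\text{squared bias}}+\frac1m\underbrace{\mathbb E\|\hat f_1-\mathbb E\hat f_1\|_\rho^2}_{\text{variance}}.\tag{11}$$
We bound both terms for Algorithm 1 and then show that no scheme does substantially better.

In Sections 3.2.1 and 3.2.2, we take $\alpha>0$, fix $0<\varepsilon<\zeta-\frac1{1+\gamma}$, and allow any $\lambda\in[n^{-\zeta+\varepsilon},\lambda_0]$. With $\bar\alpha=\min\{\alpha,1\}$, the other parameters are
$$\nu=\frac{\min\{\gamma\varepsilon,1-\gamma\}}8,\qquad \tau=n^{-\nu},\qquad \eta=\frac{\bar\alpha\nu}{\alpha+2},\qquad J=\Big\lceil\frac1{2\gamma\eta}\Big\rceil.\tag{12}$$
We assume that $n$ exceeds a sufficiently large constant. In particular, $\tau\le\min\{r_0,M\}/4$.

**Lemma 2.** *The following hold at every stage $k$.*

*(i) $\sigma_k\le\tau^4$, $b_k\le\tau$, $n^{2\eta}\tau^{\bar\alpha}\le1$ and $n^{-\eta J}\le\min\{n^{-1/2},\sqrt\lambda\}$. For $k\ge1$, $\lambda_{k-1}\le n^{2\eta}\lambda_k$.*

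*(ii) If $\|u\|_{\lambda_k}\le n^\eta\sqrt{\lambda_k}$, then $\|u\|_\infty\le\tau$.*

*(iii) $n^{2\eta}b_k^\alpha\sqrt{\lambda_k}\le\sqrt\lambda$.*

*Proof.* Since $\lambda\ge n^{-1/\gamma+\varepsilon}$, we have $\sigma_k^2\le n^{-\gamma\varepsilon}\le\tau^8$. The rest of (i) follows from $n^{(\alpha+2)\eta}=\tau^{-\bar\alpha}$, $n^\eta\le\tau^{-1/3}$ and $2\eta J\ge1/\gamma$.

For (ii), inequality (8) gives $\|u\|_\infty\le Bn^\eta\lambda_0^{(1-\gamma)/2}\le Bn^\eta\tau^2\le\tau$.

For (iii), the sequence $\sigma_k^{2\alpha}\lambda_k$ is geometric, so it is largest at an endpoint. At $k=0$ it equals $\lambda_0^{1+\alpha}\le n^{-\zeta}\le\tau^8\lambda$. At $k=J$ it is at most $\tau^{8\alpha}\lambda$. Hence
$$n^{2\eta}b_k^\alpha\sqrt{\lambda_k}=\tau^{-\bar\alpha}\sigma_k^\alpha\sqrt{\lambda_k}\le\tau^{3\bar\alpha}\sqrt\lambda.\qquad\square$$

The two endpoints in the proof of (iii) are the source of the two exponents in $\zeta$.

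#### 3.2.1 Pilot Error Bound

**Proposition 1.** *Let $\rho\in\mathcal P$, with $\alpha=0$ allowed, and let the pilot use $n'\asymp n$ observations. There is a constant $t_0$ such that, for large $n$ and $t_0\le t\le n^{(1-\gamma)/8}$,*
$$\mathbb P\big\{\|g_0-f_\rho\|_{\lambda_0}>t\sqrt{\lambda_0}\big\}\le e^{-ct^2}.$$

*Proof.* Put $R=t\sqrt{\lambda_0}$. By (8), every $u$ with $\|u\|_{\lambda_0}\le R$ satisfies $\|u\|_\infty\le B\lambda_0^{-\gamma/2}R\le r_0$. If $\|u\|_{\lambda_0}=R$ and $t_0$ is large, then B1 and B3 give
$$\mathcal E(f_\rho+u)-\mathcal E(f_\rho)+\lambda_0\big(\|f_\rho+u\|_K^2-\|f_\rho\|_K^2\big)\ge\frac{R^2}{2B}-2B\sqrt{\lambda_0}\,R>\frac{R^2}{4B}.$$

Let $V$ be the supremum, over $\|u\|_{\lambda_0}\le R$, of the absolute difference between $\mathcal E(f_\rho+u)-\mathcal E(f_\rho)$ and its empirical version. By symmetrization and contraction [1], with Rademacher signs $\epsilon_i$,
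$$\mathbb EV\le CR\,\mathbb E\Big\|\frac1{n'}\sum_i\epsilon_iK_{x_i}\Big\|_{\lambda_0}^*\le CR\sigma_0=CR\sqrt{\lambda_0}.$$
Changing one observation changes $V$ by at most $2LB\lambda_0^{-\gamma/2}R/n'$. The squares of these bounds sum to at most $CR^2\lambda_0$. The bounded differences inequality [1] therefore gives $\mathbb P\{V>R^2/(4B)\}\le e^{-ct^2}$ for $t\ge t_0$.

Outside this event, the empirical objective is larger on the sphere of radius $R$ than at its center $f_\rho$. By convexity, the minimizer lies inside the sphere. $\square$

Let $a(x)=\Psi'(x,f_\rho(x))$ and $Hu=L_K(au)$.

**Proposition 2.** *With probability at least $1-Cn^{-1/\gamma}$, for all $u\in\mathcal H_K$ and all $k$,*
$$\|g_0-f_\rho\|_{\lambda_0}\le n^\eta\sqrt{\lambda_0},\qquad \|(\hat H-H)u\|_{\lambda_k}^*\le C\tau^{\bar\alpha}\|u\|_{\lambda_k}.\tag{13}$$
*On this event,*
$$\|\hat Hu\|_{\lambda_k}^*\le2B\|u\|_{\lambda_k},\qquad \|(\hat H+\lambda_k)^{-1}u\|_{\lambda_k}\le2B\|u\|_{\lambda_k}^*.\tag{14}$$

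*Proof.* The first inequality in (13) follows from Proposition 1. Condition on a pilot that satisfies it, so that $\|g_0-f_\rho\|_\infty\le\tau$ by Lemma 2(ii). By B3, $\mathbb E[\hat a(Z)\mid X=x]$ is at most $B$ and differs from $a(x)$ by at most $B(2\tau)^{\bar\alpha}$. Thus
$$|\langle(\mathbb E\hat H-H)u,v\rangle_K|\le C\tau^{\bar\alpha}\|u\|_\rho\|v\|_\rho.$$

Let $\tilde K_x=(L_K+\lambda)^{-1/2}K_x$ and $\xi=\hat a(z)\tilde K_x\otimes\tilde K_x$. Then $\|\mathbb E\xi\|\le B$ and
$$\operatorname{tr}\xi\le(L/\tau)B^2n\sigma_J^2\le LB^2n\tau^7.$$
By Lemma 1(b) with $t=\tau$, outside an event of probability $Cn\exp(-c\tau^{-5})$ we have
$$|\langle(\hat H-\mathbb E\hat H)u,v\rangle_K|\le\tau\|u\|_\lambda\|v\|_\lambda\qquad\text{for all }u,v.$$
Since $\lambda\le\lambda_k$, this proves (13).

Finally, $1/B\le a\le B$. Hence (13) gives the first bound in (14), as well as $\langle u,(\hat H+\lambda_k)u\rangle_K\ge\|u\|_{\lambda_k}^2/(2B)$. The latter implies the second bound. $\square$

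#### 3.2.2 Bias and Variance Bounds

Until Theorem 1, we condition on the first two blocks and assume (13). Copies produced from disjoint blocks are then independent. For fixed $n$ they are bounded in $\mathcal H_K$, so all expectations below exist.

We call a random $G\in\mathcal H_K$ with mean $g$ *stable at stage $k$* if, for every $p\ge2$,
$$|\langle G-g,v\rangle_K|_p\le C_p\,n^{-1/2}\|v\|_{\lambda_k}^*\qquad\text{for all }v\in\mathcal H_K.\tag{15}$$
Stability at one stage implies stability at all later stages. By (8), it also implies
$$|G(x)-g(x)|_p\le C\sigma_k,\qquad \Big|\int w\,(G-g)\,d\rho_X\Big|_p\le Cn^{-1/2}\|w\|_\rho.\tag{16}$$
For a function $F(x,y)$, we write $\bar F(x)=\int F(x,y)\,\rho(dy\mid x)$.

**Proposition 3.** *Let $G$ be stable at stage $k$, with $\|g-f_\rho\|_\infty\le\tau$. Let $\mathbf G$ consist of $J+1$ independent copies of $G$, and put $b=b_k$ and $Q=Q_b[\mathbf G]$. Then, for all $p\ge2$, all $z=(x,y)$ and all $w\in L^2(\rho_X)$,*

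*(a) $|Q(z)|_p\le C$;*

*(b) $|\mathbb E\bar Q(x)-\Psi_b(x,g(x))|\le C\sqrt\lambda$;*

*(c) $\big|\int w\,(\bar Q-\mathbb E\bar Q)\,d\rho_X\big|_p\le Cn^{-1/2}\|w\|_\rho$.*

*Proof.* By (9), (16) and Hölder's inequality, the $r$th term of (4) has $L^p$ norm at most $C(\sigma_k/b)^r\le C$. This proves (a).

Let $\bar Q_l=\mathbb E[\bar Q\mid G^0,\dots,G^l]$. It is obtained from $\bar Q$ by replacing $G^{l+1},\dots,G^J$ with $g$. In particular, $\bar Q_0(x)$ is the Taylor polynomial of degree $J$ of $\Psi_b(x,\cdot)$ about $G^0(x)$, evaluated at $g(x)$. By (9), (16) and Lemma 2(i),
$$|\bar Q_0(x)-\Psi_b(x,g(x))|_p\le C(\sigma_k/b)^{J+1}\le C\min\{n^{-1/2},\sqrt\lambda\}.\tag{17}$$
This proves (b). It also proves (c) with $\bar Q_0$ in place of $\bar Q$.

It remains to bound the increments. For $1\le l\le J$, we have $\bar Q_l-\bar Q_{l-1}=W_l\,(G^l-g)$, where
$$W_l(x)=\sum_{r=l}^J\frac{\Psi_b^{(r)}(x,G^0(x))}{r!}\big(g(x)-G^0(x)\big)^{r-l}\prod_{i=1}^{l-1}\big(G^i(x)-G^0(x)\big)$$
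is independent of $G^l$. For every real $t$ and $r\ge1$,
$$|\Psi_b^{(r)}(x,t)|\le Cb^{1-r}\big(1+|t-g(x)|/b\big).$$
This follows from (10) when $|t-g(x)|\le r_0/4$, and from (9) otherwise. The $r$th term of $W_l$ contains $r-1$ further factors, each of order $\sigma_k\le b$ in every $L^p$. Hence $\sup_x|W_l(x)|_p\le C$.

We now apply (16) conditionally on $W_l$, followed by Minkowski's inequality in $L^{p/2}$:
$$\mathbb E\Big|\int wW_l\,(G^l-g)\,d\rho_X\Big|^p\le Cn^{-p/2}\,\mathbb E\Big(\int w^2W_l^2\,d\rho_X\Big)^{p/2}\le Cn^{-p/2}\|w\|_\rho^p.$$
Summing over $l$ proves (c). $\square$

**Proposition 4.** *For $1\le k\le J$, the function $G_k$ is stable at stage $k$, and its mean $g_k$ satisfies $\|g_k-f_\rho\|_{\lambda_k}\le C\sqrt{\lambda_k}$.*

*Proof.* Write $e_i=g_i-f_\rho$. Suppose that, for all $i\le k$, the function $G_i$ is stable at stage $i$ and $\|e_i\|_{\lambda_i}\le n^\eta\sqrt{\lambda_i}$. This is true for $k=0$ by (13), because $G_0$ is conditionally deterministic. We prove the proposition at stage $k+1$. That continues the induction, since $J$ is fixed and $C\le n^\eta$ for large $n$.

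By Lemma 2(ii), $\|e_i\|_\infty\le\tau$ for $i\le k$. Proposition 3 therefore applies to every $Q$ term of (5).

*The mean.* Let $s_k=\mathbb E\bar U_k$. By Proposition 3(b) and telescoping,
$$s_k(x)-\Psi(x,g_k(x))=\sum_{i=1}^k\int_{g_{i-1}(x)}^{g_i(x)}\big(\Psi_{b_i}'-\Psi'\big)(x,t)\,dt+O(\sqrt\lambda),$$
uniformly in $x$. Moreover, $\|g_i-g_{i-1}\|_\rho\le2n^\eta\sqrt{\lambda_{i-1}}\le2n^{2\eta}\sqrt{\lambda_i}$. Thus (10) and Lemma 2(iii) give
$$\|s_k-\Psi(\cdot,g_k)\|_\rho\le C\sum_{i=1}^kn^{2\eta}b_i^\alpha\sqrt{\lambda_i}+C\sqrt\lambda\le C\sqrt\lambda.$$
By B1 and B3, we also have $|\Psi(x,g_k(x))-a(x)e_k(x)|\le B\tau^{\bar\alpha}|e_k(x)|$.

Taking expectations in (6) yields
$$(\hat H+\lambda_{k+1})e_{k+1}=(\hat H-H)e_k+L_K(ae_k-s_k)-\lambda_{k+1}f_\rho.$$
By (8), (13), (14) and Lemma 2(i),
$$\|e_{k+1}\|_{\lambda_{k+1}}\le C\big(\tau^{\bar\alpha}\|e_k\|_{\lambda_k}+\sqrt{\lambda_{k+1}}\big)\le C(\tau^{\bar\alpha}n^{2\eta}+1)\sqrt{\lambda_{k+1}}\le C\sqrt{\lambda_{k+1}}.$$

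*The fluctuation.* Let $\|v\|_{\lambda_{k+1}}^*\le1$ and $u=(\hat H+\lambda_{k+1})^{-1}v$. Then $\|u\|_{\lambda_{k+1}}\le C$ and $\|u\|_\infty\le C\sqrt n\,\sigma_{k+1}\le C\sqrt n$. By (6),
$$\langle G_{k+1}-g_{k+1},v\rangle_K=\langle G_k^0-g_k,\hat Hu\rangle_K-\int u\,(\bar U_k-s_k)\,d\rho_X-\Big\{\frac1{n'}\sum_{z\in D}u(x)U_k(z)-\int u\bar U_k\,d\rho_X\Big\}.$$
The first term has $L^p$ norm at most $Cn^{-1/2}$, by stability and (14). The same holds for the second term, by Proposition 3(c).

For the third term, apply Lemma 1(a) conditionally on $U_k$, which is independent of $D$. By Proposition 3(a) and Minkowski's inequality, its $p$th moment is at most
$$Cn^{-p/2}\,\mathbb E\Big(\int u^2U_k^2\,d\rho\Big)^{p/2}+Cn^{1-p}\,\mathbb E\int|uU_k|^p\,d\rho\le Cn^{-p/2}\|u\|_\rho^p+Cn^{1-p}\|u\|_\infty^{p-2}\|u\|_\rho^2.$$
The right side is at most $Cn^{-p/2}$, which proves (15). $\square$

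**Theorem 1 (Bias and Variance).** *For every $\rho\in\mathcal P$ and $\lambda\in[n^{-\zeta+\varepsilon},\lambda_0]$, the local output $\hat f=T_M[G_J]$ satisfies*
$$\|\mathbb E\hat f-f_\rho\|_\rho^2\le C\lambda,\qquad \mathbb E\|\hat f-f_\rho\|_\rho^2\le\frac C{n\lambda^\gamma}.$$

*Proof.* First condition as above. Proposition 4 and Lemma 2(ii) give $\|g_J\|_\infty\le3M/4$. Hence
$$|\hat f(x)-G_J(x)|\le(4/M)^{p-1}|G_J(x)-g_J(x)|^p.$$
By (16), the expectation of the right side is at most $C\tau^{4p}$. This is at most $C\sqrt\lambda$ for a large fixed $p$. The conditional bias is therefore at most $\|e_J\|_\rho+C\sqrt\lambda\le C\sqrt\lambda$.

Truncation does not increase the distance to $f_\rho$. So the conditional mean squared error is at most $C(\lambda+\sigma_J^2)\le C\sigma_J^2$, where we used $\lambda\le\lambda_0$.

Finally, (13) fails with probability at most $Cn^{-1/\gamma}\le C\lambda$, and $|\hat f-f_\rho|\le2M$ always. Removing the conditioning proves the theorem. $\square$

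#### 3.2.3 Lower Bound

We now let $\mathcal X=[0,1]^d$ and assume that $\mathcal H_K=H^s(\mathcal X)$ with an equivalent norm, where $s>d/2$ and $\gamma=d/(2s)$. We allow any $\alpha\ge0$ and impose the following condition on the loss.

- **B4.** $\ell(t,y)=\varphi(t-y)$, where $\varphi'(-\infty)<0<\varphi'(\infty)$ and $\varphi''=\Lambda\mu$ as a measure. Here $\Lambda>0$, and $\mu$ is a probability measure on a bounded interval $[-R,R]$. For all large $\Omega$, the transform $\hat\mu(\omega)=\int e^{-\mathrm i\omega u}\,d\mu(u)$ satisfies
$$\max_{\Omega\le\omega\le2\Omega}|\hat\mu(\omega)|\ge c\,\Omega^{-\alpha}.$$

For the absolute and check losses, $\hat\mu\equiv1$. We first construct conditional distributions with a prescribed function $\Psi$.

**Lemma 3.** *There is a constant $v>0$ with the following property. For each continuous $q:\mathbb R\to[1/2,2]$ and each $w\in[-1,1]$, there is a density $p[q,w]$, affine in $(q,w)$, under which*
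$$\mathbb E\,\psi(t,Y)=v\Big\{w+\int_0^t(q*\mu)(u)\,du\Big\}\qquad(|t|\le1).$$
*These densities are supported on $[-R-2,R+2]$ and lie between $c$ and $C$ there. Moreover,*
$$\|p[q,w]-p[\tilde q,\tilde w]\|_\infty\le C\big(\|q-\tilde q\|_\infty+|w-\tilde w|\big).$$

*Proof.* Let the density equal $vq/\Lambda$ on $[-R-1,R+1]$. Let it equal constants $p_-$ and $p_+$ on the adjacent unit intervals to the left and right. We have
$$\mathbb E\,\psi(t,Y)=\varphi'(-\infty)+\Lambda\int\mathbb P(Y\le t-u)\,d\mu(u),$$
whose derivative on $[-1,1]$ is $v\,(q*\mu)(t)$.

The requirements of total mass one and $\mathbb E\psi(0,Y)=vw$ determine $p_\pm$ as bounded affine functions of $(q,w)$. They satisfy $p_-=-\varphi'(-\infty)/\Lambda+O(v)$ and $p_+=\varphi'(\infty)/\Lambda+O(v)$. It remains to take $v$ small. $\square$

Next, divide $\mathcal X$ into cubes $\mathcal X_l$ of side $h$, and fix an integer $k\ge1$. Let $p_\theta(y\mid x)$, $0\le\theta\le k$, be conditional densities with a common support that are affine in $\theta$. Let $f_\theta$ be the corresponding targets.

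A choice of $\theta_l\in\{0,\dots,k\}$ for each cube defines a distribution with uniform design and conditional density $p_{\theta_l}$ on $\mathcal X_l$. Call this finite family $\mathcal F$. For any quantity $F_\theta$, write
$$\nabla F=2^{-k}\sum_{\theta=0}^k(-1)^\theta\binom k\theta F_\theta.$$

**Lemma 4.** *Suppose that $nh^d\sup_x\int(p_k-p_0)^2/p_0\,dy\le\kappa\le1$. Let $A$ be an estimator based on $n$ observations. If its integrated squared bias is at most $\mathsf b$ and its integrated variance is at most $\mathsf v$ throughout $\mathcal F$, then*
$$\|\nabla f\|_{L^2}^2\le2(k+1)\big(\mathsf b+2\mathsf v\kappa^k/k!\big).$$

*Proof.* Fix a cube $\mathcal X_l$ and the parameters of all other cubes, and let $\theta=\theta_l$ vary. Relative to $\theta=0$, one observation has likelihood ratio $1+(\theta/k)\xi(z)$, where $\mathbb E_0\xi=0$ and $n\mathbb E_0\xi^2\le\kappa$. The sample therefore has likelihood ratio
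$$\mathcal L_\theta=\sum_{r=0}^n(\theta/k)^r\,\Pi_r,$$
where $\Pi_r$ is the $r$th elementary symmetric polynomial in $\xi(z_1),\dots,\xi(z_n)$. Under $\theta=0$, the $\Pi_r$ are orthogonal and $\mathbb E_0\Pi_r^2\le\kappa^r/r!$.

The operator $\nabla$ annihilates $(\theta/k)^r$ for $r<k$, and it maps every other power into $[-1,1]$. So $\nabla\mathcal L$ has mean zero and second moment at most $\sum_{r\ge k}\kappa^r/r!\le2\kappa^k/k!$. By the Cauchy–Schwarz inequality,
$$|\nabla\,\mathbb E_\theta A(x)|^2\le\frac{2\kappa^k}{k!}\operatorname{Var}_0A(x).$$
The absolute weights in $\nabla$ sum to one. Hence, for $x\in\mathcal X_l$,
$$|\nabla f(x)|^2\le2\sum_{\theta=0}^k\Big\{\big(\mathbb E_\theta A(x)-f_\theta(x)\big)^2+\frac{2\kappa^k}{k!}\operatorname{Var}_\theta A(x)\Big\}.$$
Average over the parameters of the other cubes. The sum then becomes $k+1$ times the uniform average over $\mathcal F$. Integrating over $\mathcal X_l$ and summing over $l$ proves the lemma. $\square$

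**Theorem 2 (Lower Bound).** *In the Sobolev setting, suppose that B4 holds and that $B$ is sufficiently large. For every $\varepsilon>0$ there is $c>0$ such that, for all $m\ge1$ and $n\ge2$,*
$$\mathcal R(m,n)\ge c\Big\{N^{-\frac1{1+\gamma}}+n^{-\frac{1+\alpha}{1+\gamma}}(\log n)^{-c_1}+n^{-\frac1\gamma-\varepsilon}\Big\},$$
*where $c_1=2(1+\alpha)(s+2)+1$. This remains true when the design is known to be uniform.*

*If the truncation in (2) is omitted, the same bound holds for $\sup_{\rho\in\mathcal P}\mathbb E\|\bar f-f_\rho\|_\rho^2$, provided that $m\le n^{C_0}$ for a fixed $C_0$.*

*Proof.* Rules may ignore observations, so it suffices to treat large $n$. Let $\mathsf r$ be the supremum of $\mathbb E\|\bar f-f_\rho\|_\rho^2$ over the members of $\mathcal P$ with uniform design. By (7), it suffices to bound $\mathsf r$ from below.

Let $A$ be the average of the $m$ local outputs when all rules are applied to one common sample of size $n$. Then $\mathbb EA=\mathbb E\bar f$. With truncation, the integrated variance of $A$ is at most $M^2$. Without it, convexity bounds this variance by $m^{-1}\sum_j\operatorname{Var}\hat f_j=m\operatorname{Var}\bar f\le m\mathsf r$. Thus, whenever $\mathcal F\subset\mathcal P$, Lemma 4 gives
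$$\|\nabla f\|_{L^2}^2\le4(k+1)\big\{\mathsf r+(M^2+n^{C_0}\mathsf r)\kappa^k/k!\big\}.\tag{18}$$

Let $\phi:\mathcal X\to[0,1]$ be, on each cube, a rescaled copy of a fixed smooth bump. The bump vanishes near the boundary of the cube and equals one on half of its volume. We use the following consequence of interpolation between $L^2$ and $H^{\lceil s\rceil}$. If $\Omega\ge1$ and all derivatives of $F$ of each order $r\le\lceil s\rceil$, including $r=0$, are bounded by $F_0\Omega^r$, then
$$\|F\|_K\le CF_0\Omega^s.\tag{19}$$

We build three families from Lemma 3. In each, $\|f_\rho\|_K$ and $\|f_\rho\|_\infty$ can be made as small as desired. On $[-1,1]$ we will have $v/2\le\Psi'\le2v$ and $\|\Psi'\|_{C^\alpha}\le C$. Hence $\mathcal F\subset\mathcal P$ for large $B$.

*The first term.* Take $k=1$, $1/h=\lceil N^{1/(2s+d)}\rceil$ and $\delta=c_0h^s$, with $c_0$ small. Let $q=1$ and $w=-\delta\theta\phi(x)$, so that $f_\theta=\delta\theta\phi$. Apply Lemma 4 directly to $\bar f$, with $N$ in place of $n$. We may take $\kappa=CNh^d\delta^2\le1$. This gives $\mathsf r\ge c\delta^2\ge cN^{-1/(1+\gamma)}$.

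*The second term.* Take $k=\lceil\log n\rceil$ and $1/h=\lceil n^{1/(2s+d)}\rceil$. By B4, we can choose
$$\delta\in\big[\tfrac12h^sk^{-s-2},\ h^sk^{-s-2}\big]\qquad\text{with}\qquad|\hat\mu(\pi/\delta)|\ge c\delta^\alpha.$$
Let $\beta=c_0\delta^\alpha$ and
$$q(y)=1-\pi\beta\operatorname{Im}\frac{e^{\mathrm i\pi y/\delta}}{\hat\mu(\pi/\delta)},\qquad w=\delta\big(\beta-\theta\phi(x)\big).$$
For small $c_0$, we have $|q-1|\le1/2$ and $\pi\beta\le1/2$. Since $(q*\mu)(t)=1-\pi\beta\sin(\pi t/\delta)$, Lemma 3 gives
$$\Psi(x,t)=v\delta\big\{\Gamma(t/\delta)-\theta\phi(x)\big\},\qquad \Gamma(u)=u+\beta\cos\pi u.$$
The choice of $\beta$ keeps $\|\Psi'\|_{C^\alpha}$ bounded.

The target is $f_\theta=\delta\,\Gamma^{-1}(\theta\phi)$. Near the boundaries of the cubes it is a constant that does not depend on $\theta$, so the targets of $\mathcal F$ are smooth. Since $\Gamma'\ge1/2$, each derivative of $\Gamma^{-1}$ is bounded uniformly in $\beta$. By the chain rule and (19), every target has norm at most $C\delta k(k/h)^s\le C/k$. Only $w$ depends on $\theta$, so we may take $\kappa=Cnh^d(k\delta)^2\le1$.

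Let $\beta_0\in[\beta/2,\beta]$ solve $\beta_0=\beta\cos\pi\beta_0$. Direct substitution shows that
$$\Gamma^{-1}(\theta)=\theta-(-1)^\theta\beta_0\qquad\text{for every integer }\theta.$$
Since $k\ge2$, it follows that $\nabla f=-\delta\beta_0$ wherever $\phi=1$. Thus $\|\nabla f\|_{L^2}^2\ge c\delta^{2+2\alpha}$. As $1/k!$ decays faster than any power of $n$, inequality (18) yields
$$\mathsf r\ge c\,\delta^{2+2\alpha}/k\ge c\,n^{-\frac{1+\alpha}{1+\gamma}}(\log n)^{-c_1}.$$

*The third term.* Take $1/h=\lceil n^{(1+\gamma\varepsilon)/d}\rceil$ and $\delta=c_0h^s$. Let $q=1+\theta/k$ and $w=-\delta\phi(x)$, so that $f_\theta=\delta\phi/(1+\theta/k)$. We may take $\kappa=Cn^{-\gamma\varepsilon}$. Fix $k$ so large that $n^{C_0}\kappa^k\to0$ and $\kappa^k=o(\delta^2)$.

The $k$th derivative of $(1+\theta/k)^{-1}$ never vanishes, so its $k$th difference is a nonzero constant. Hence $\|\nabla f\|_{L^2}^2\ge c\delta^2$, and (18) gives $\mathsf r\ge c\delta^2\ge cn^{-1/\gamma-\varepsilon}$. $\square$

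In the second family, the distribution moves along a straight line while the target oscillates. The expectation of a local estimator is almost a polynomial of low degree along that line, so it cannot follow the oscillation. Averaging leaves this expectation unchanged.

### 3.3 Minimax Rate of DKR

Combining the preceding bounds gives the main result.

**Theorem 3 (Minimax Rate).** *Let $\alpha\ge0$, $0<\gamma<1$ and $\varepsilon>0$.*

*(i) For every kernel $K$, every convex Lipschitz loss, and all $m,n\ge1$,*
$$\mathcal R(m,n)\le C\big(N^{-\frac1{1+\gamma}}+n^{-\zeta+\varepsilon}\big).$$
*For $\alpha>0$, small $\varepsilon$ and large $n$, the bound is attained by Algorithm 1 with $\lambda=\max\{N^{-1/(1+\gamma)},\,n^{-\zeta+\varepsilon}\}$.*

*(ii) Under the assumptions of Theorem 2,*
$$\mathcal R(m,n)\ge c\big(N^{-\frac1{1+\gamma}}+n^{-\zeta-\varepsilon}\big).$$

*Proof.* Part (ii) follows from Theorem 2. In part (i), we may assume that $\varepsilon$ is small and $n$ is large, since the zero function suffices for bounded $n$.

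If $\alpha>0$, then (7), (11) and Theorem 1 bound the expected generalization error by $C\{\lambda+1/(N\lambda^\gamma)\}\le C\lambda$.

If $\alpha=0$, let each machine output $T_M[g_0]$, computed from its whole segment. Integrating the tail bound of Proposition 1, and using boundedness beyond its range, gives $\mathbb E\|T_M[g_0]-f_\rho\|_\rho^2\le C\lambda_0=Cn^{-\zeta}$. Now apply (7) and (11). $\square$

**Corollary 1 (Number of Machines).** *Under the assumptions of Theorem 2, let*
$$m^*=N^{\min\{\frac\alpha{1+\alpha},\,\frac1{1+\gamma}\}},$$
*and fix $\varepsilon>0$. If $m\le N^{-\varepsilon}m^*$, then $\mathcal R(m,n)\asymp N^{-1/(1+\gamma)}$, which is the minimax rate for the full sample. If $m\ge N^\varepsilon m^*$, then $\mathcal R(m,n)$ exceeds that rate by a positive power of $N$.*

*Proof.* We have $(N/m^*)^{-\zeta}=N^{-1/(1+\gamma)}$. Apply Theorem 3 with $\varepsilon\zeta/2$ in place of $\varepsilon$. The first lower bound in the proof of Theorem 2 holds for every estimator based on $N$ observations. $\square$

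**Corollary 2 (Limits of Debiasing).** *Under the assumptions of Theorem 2,*
$$\inf_A\ \sup_{\rho\in\mathcal P}\ \big\|\mathbb E\,T_M[A(S_1)]-f_\rho\big\|_\rho^2=n^{-\zeta+o(1)}.$$
*Moreover, if $\alpha=0$, then $\mathcal R(m,n)\ge c(\log n)^{-c_1}\mathcal R(1,n)$ for every $m$.*

*Proof.* The upper bound on the bias is Theorem 1, or Proposition 1 when $\alpha=0$. For the lower bound, use $A$ on every machine, and let $m\to\infty$ in (11) and Theorem 2. The last claim follows from Theorem 2 and the bound $\mathcal R(1,n)\le Cn^{-1/(1+\gamma)}$ proved above. $\square$

Corollary 2 measures how far the debiasing proposed in [19] can go. It also shows that an error bound depending only on $n$, as in [19], is not an artifact of Jensen's inequality. For a general Lipschitz loss, any polynomial gain from averaging requires further assumptions on the noise.

A rough calculation explains the role of the multiple bandwidths. A single bandwidth at the final noise level $\sigma_J$ would cause a bias of order $\sigma_J^{1+\alpha}$. This is small enough only when $m\lesssim N^{\frac\alpha{1+\alpha}\cdot\frac1{1+\gamma}}$. The telescoping sum (5) replaces the product of the two exponents by their minimum.

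## 4 Examples

### 4.1 Common Losses

For the check loss at level $u$, we have $\Psi(x,t)=\mathbb P(Y\le t\mid X=x)-u$. The absolute loss is a multiple of the case $u=1/2$. Condition B3 says that the conditional density of $Y$ is bounded below and $\alpha$-Hölder near the target quantile. Condition B4 holds for every $\alpha$.

For the support vector loss $(|t-y|-e)_+$, the curvature $\Psi'(x,t)$ is the sum of the conditional densities at $t-e$ and $t+e$. Here $\hat\mu(\omega)=\cos e\omega$, so B4 again holds for every $\alpha$.

For the Huber loss with threshold $e$, we have $\Psi'(x,t)=\mathbb P(|Y-t|\le e\mid X=x)$ and $\hat\mu(\omega)=\sin(e\omega)/(e\omega)$. A bounded conditional density makes $\Psi'$ Lipschitz, and B4 holds for every $\alpha\ge1$.

Table 1 lists the resulting limits. The entries are exact up to a factor $N^{o(1)}$.

**Table 1.** The largest number of machines that preserves the rate $N^{-2s/(2s+d)}$ over $H^s([0,1]^d)$, $s>d/2$.

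| Loss | Noise density | $m^*$ |
|---|---|---|
| absolute, check, support vector | bounded | $1$ |
| absolute, check, support vector | Lipschitz | $N^{1/2}$ |
| absolute, check, support vector | $C^\alpha$, $\alpha\le2s/d$ | $N^{\alpha/(1+\alpha)}$ |
| absolute, check, support vector | $C^\alpha$, $\alpha\ge2s/d$ | $N^{2s/(2s+d)}$ |
| Huber | bounded | $N^{1/2}$ |

### 4.2 The Gaussian Kernel

The robust regression experiments of [19] combine the absolute loss with a fixed Gaussian kernel. Our arguments also give the exponents in that setting.

**Proposition 5.** *Let $K$ be a fixed Gaussian kernel on $[0,1]^d$ and let $\ell$ be the absolute loss. Consider the distributions with uniform design that satisfy B1 and B3, with $B$ large. For every $\varepsilon>0$, the minimax error of averaging over this class satisfies*
$$c\big(N^{-1}+n^{-1-\alpha-\varepsilon}\big)\le\mathcal R(m,n)\le C\big(N^{-1+\varepsilon}+n^{-1-\alpha+\varepsilon}\big).$$

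*Proof.* The space $\mathcal H_K$ embeds continuously in every Sobolev space. After enlarging $B$, Condition B2 therefore holds with $\gamma$ as small as desired. Theorem 3(i) gives the upper bound.

For the lower bound, use the first two families of Theorem 2 with a single cube. The function $K_0=K(0,\cdot)$ is bounded below by a positive constant on $\mathcal X$. In the first family, take $\phi=K_0$ and $\delta=c_0N^{-1/2}$. This gives $\mathsf r\ge c/N$.

In the second family, take $\phi=1$, $\delta=n^{-1/2}k^{-2}$ and $\beta=c_0\delta^\alpha$. At the point $x$, replace $\delta$ by $\delta K_0(x)$ in the definitions of $q$ and $w$, keeping $\beta$ fixed. This is allowed because $\hat\mu\equiv1$, and B3 persists because $K_0$ is bounded below. The target becomes $f_\theta=\delta\,\Gamma^{-1}(\theta)K_0$, whose norm is $O(k\delta)$. We may take $\kappa=Cn(k\delta)^2\le1$, and $\nabla f=-\delta\beta_0K_0$. Inequality (18) gives $\mathsf r\ge c\delta^{2+2\alpha}/k\ge cn^{-1-\alpha-\varepsilon}$. $\square$

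## 5 Conclusion

We have determined the minimax exponent of averaging in kernel regression with nonsmooth losses. Two obstacles limit the number of machines. One comes from the capacity of the kernel. The other comes from the finite smoothness of the risk, and the limit $N^{\alpha/(1+\alpha)}$ that it imposes does not depend on the dimension. Multiscale DKR reaches the smaller of the two limits up to an arbitrarily small power of $N$, and no choice of local estimators exceeds it by a power of $N$.

Some questions remain. We have not identified the factor $n^{o(1)}$. The number of blocks in Algorithm 1 is a very large constant, so a practical version would need to reuse data. The lower bound concerns one round of averaging, with a noise law that may be asymmetric and may vary with $x$. Symmetric noise, nonlinear aggregation or further communication may allow more machines.
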